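\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\sA}{\mathsf A}
\newcommand{\sj}{\mathsf j}
\newcommand{\fold}{\operatorname{fold}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
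\newcommand{\sign}{\operatorname{sign}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\proofin}[1]{\noindent\textit{Proof.} Appendix~\ref{#1}.\par\smallskip}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Learning a Representation Faster than Its Source Task:\\
Minimax Source Rates for Flow-Matching Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Representation transfer keeps an encoder learned on a source task and discards
the source head. Existing guarantees for conditional flow matching still pay the
full cost of estimating that head. We study how much of this cost is necessary.
Let the head be $r$-smooth with $D$ arguments besides time, and let the encoder
be $\beta$-smooth with $p$ arguments. From $n$ source observations we select, in
any declared class containing the truth, an encoder whose deficiency is of order
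at most
\[
 n^{-2\beta/(2\beta+p)}+n^{-4r/(4r+D+p/\beta)}+n^{-2r/D}.
\]
The bound has no logarithmic factor and needs no regularity of the design. A
lower bound within the flow-matching experiment shows that the first two terms
are necessary, both for the deficiency and for the Wasserstein risk after
transfer. The rate is therefore minimax unless the third term dominates, and in
particular whenever $D\le4r+p/\beta$. For $D>rp/\beta$ it is polynomially faster
than any estimator of the source velocity can be. The gain requires a new source
criterion: we give an example with two candidate encoders in which joint least
squares pays the whole head rate, up to logarithms.
\end{abstract}

\section{Introduction}
When target observations are scarce, a conditional generator can borrow a
description of its covariates from a larger source sample. The source model is
written as a head composed with an encoder, and only the encoder is passed to the
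target task \citep{Maurer2016,Tripuraneni2020}.

\citet{HH2026} analyze this scheme for flow matching \citep{Lipman2023}. Their
bounds for frozen and adapted transfer involve the source sample through the
\emph{deficiency} of the fitted encoder. This is the mean square of the part of
the source velocity that no head can recover from the encoder. They bound it by
the prediction error of the whole source model. In an exact model this gives, up
to logarithms,
\begin{equation}\label{eq:old}
 n^{-2\beta/(2\beta+p)}+n^{-2r/(2r+D+1)}.
\end{equation}
The first term pays for the encoder and the second for the head. A velocity head
reads the state and the task-specific covariates as well as the representation,
so a source response of moderate dimension can make the second term dominant.
The source contribution is then governed by a function that is never used again.

We show that the head has to be detected but need not be estimated. The following
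heuristic explains the resulting exponent. With $N$ head coefficients and $e^M$
candidate encoders, least squares pays $(N+M)/n$. The term $N/n$ is the mean
amount of overfitting, and it matters only because it differs between encoders.
If it is made the same for all of them, what remains is its fluctuation
$\sqrt{NM}/n$. Moreover, the fine components of a smooth head are small, so they
need only a coarse description of the encoder. At accuracy $\epsilon$, the finest
component has $N=\epsilon^{-D/r}$ coefficients. It needs the encoder to precision
$\epsilon^{1/r}$, which takes $M=\epsilon^{-p/(\beta r)}$ bits. Solving
$\sqrt{NM}=n\epsilon^2$ gives $\epsilon^2=n^{-4r/(4r+D+p/\beta)}$.

\subsection{Main contributions}
We prove three results.
\begin{enumerate}[label=\arabic*.]
\item \textbf{A faster source rate.}
We compare encoders by a weighted ridge residual whose matrix has unit diagonal.
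Under the source assumptions of \citet{HH2026}, this attains the rate in the
abstract (Theorem~\ref{thm:upper}). The rate replaces \eqref{eq:old} in both of
their transfer theorems (Corollary~\ref{cor:transfer}).

\item \textbf{A lower bound for the source contribution.}
Neither of the first two terms can be improved (Theorem~\ref{thm:lower}). The hard
instances are conditional flows that satisfy the calibration and reduced-mean
conditions of frozen transfer. Thus the dimension of the source head cannot be
removed from the guarantee, but its effect can be reduced by up to a factor of
two.

\item \textbf{A separation from joint least squares.}
The head term in \eqref{eq:old} is a real cost of the least-squares criterion.
With the neural head class of \citet{HH2026} and two linear candidate encoders,
that criterion can prefer the uninformative encoder at exactly this scale, up to
logarithms (Theorem~\ref{thm:ls}).
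\end{enumerate}

\subsection{Related literature}
\paragraph{Shared representations.}
General transfer bounds add the complexities of the source heads and the encoder
\citep{Maurer2016,Tripuraneni2020,HH2026}. Optimal prediction rates for composite
functions also charge for both components \citep{Juditsky2009,SchmidtHieber2020}.
For linear subspaces more is known. A product of two dimensions appears in the
singular-subspace rates of \citet{CaiZhang2018} and in the multitask regression
rates of \citet{Niu2024}. These are the closest antecedents of our middle term,
and \citet{Niu2024} also use random heads in their lower bound.
\citet{CaiChakrabortyKpotufe2026} relate sharp subspace rates to the geometry of
the tasks. Here there is one source task, the encoder and the head are both
nonparametric, and the two complexities have to be matched scale by scale.

\paragraph{Testing and feature selection.}
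Smooth signals can be detected at the squared distance $n^{-4r/(4r+D)}$
\citep{IngsterSuslina2003}. \citet{CommingesDalalyan2012} use quadratic
functionals to select variables at rates of this type, and
\citet{KongValiant2018} estimate the best achievable linear risk without learning
the predictor. Selecting features by a regularized kernel residual goes back to
kernel dimension reduction \citep{Fukumizu2009}. Our criterion is a reweighted
version of that residual.

\paragraph{Quadratic forms under heteroscedasticity.}
Controlling a diagonal to remove the effect of unequal variances is a classical
idea \citep{Rao1970,Kline2020,ZhangCaiWu2022}. \citet{Saunderson2012} show that an
incoherent subspace is annihilated by a correlation matrix.
Lemma~\ref{lem:balance} is a ridge analogue, with a perturbation bound that permits
chaining. We pass from the sample to the population through an identity of
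\citet{Zhdanov2013}.

\medskip
Section~\ref{sec:model} describes the experiment and the procedure, and
Section~\ref{sec:theory} states the results. The proofs are in the appendices.

\section{Model, function classes, and the source procedure}\label{sec:model}
\subsection{Sampling experiment and deficiency}
We work in the setting of \citet{HH2026}. For $j\in\{s,t\}$ we observe $n_j$
independent copies of $(X_j,Z_j)$, and the two samples are independent. Here
$X_j\in\R^{d_j}$ and $Z_j=(Z_{j,0},Z_{j,c})\in[-1,1]^p\times[-1,1]^{p_{j,c}}$.
Independently, draw $G_j$ from a known base law and $T$ uniformly on $[0,1]$. A
known interpolation $S_{j,\tau}=\Psi_{j,\tau}(G_j,X_j)$ is absolutely continuous in
$\tau$, with $S_{j,0}=G_j$, $S_{j,1}=X_j$ and derivative $U_{j,\tau}$. The true
velocity is
\[
 v_j^0(S_{j,T},Z_j,T)=\E(U_{j,T}\mid S_{j,T},Z_j,T).
\]
An encoder is a Borel map $h:[-1,1]^p\to[-1,1]^k$. Its reduced mean and deficiency
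are
\[
 m_{j,h}=\E\{U_{j,T}\mid S_{j,T},h(Z_{j,0}),Z_{j,c},T\},\qquad
 \cD_j(h)=\E\|v_j^0(S_{j,T},Z_j,T)-m_{j,h}\|^2 .
\]
A head $v$ and an encoder $h$ give the field
$F_{v,h}(x,z,\tau)=v(x,h(z_0),z_c,\tau)$. We write $\|\cdot\|_j$ for the $L_2$ norm
under the law of $(S_{j,T},Z_j,T)$. A conditional generator $P$ has loss
\[
 \cW_t^2(P)=\E_{Z_t}W_2^2\{P(\cdot\mid Z_t),\mathcal L(X_t\mid Z_t)\}.
\]
Source quantities are usually written without an index, as in $n=n_s$ and $d=d_s$.
Put
\[
 D_j=d_j+k+p_{j,c}+1,\qquad D=D_s-1,\qquad \ell_n=\log(en),\qquad
 \rho_{a,b}(n)=(\ell_n^3/n)^{2a/(2a+b)}.
\]

\subsection{Smooth classes and joint least squares}
A function has $C^a$ norm at most $B$ if its derivatives through order
$\lceil a\rceil-1$ are bounded by $B$, and those of that order are H\"older with
exponent $a-\lceil a\rceil+1$ and constant $B$. Fix $r>1$ and $\beta>0$, and put
$\gamma=p/\beta$. Let $\cB$ be the set of encoders with $C^\beta$ norm at most
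$B_h$.

Heads are defined on the rectangle
$[-K_x,K_x]^{d_j}\times[-1,1]^{k+p_{j,c}}\times[0,1]$. The sieve $\cV_{j,N}$ of
\citet[Section 2.3]{HH2026} consists of ReLU networks whose depth, width and number
of nonzero parameters are at most large fixed multiples of $\log(eN)$, $N$ and
$N\log(eN)$. Parameters are bounded by a large fixed power of $N$. Inputs are
projected onto the rectangle and outputs are clipped to a fixed box. The Lipschitz
constants in the state, the representation and time are bounded by fixed budgets.
We call a head \emph{$a$-regular} if it has $C^a$ norm at most $B_g$, takes values
in the output box, and meets fixed, strictly smaller positive budgets. For $a>1$,
every head of sufficiently small $C^a$ norm is $a$-regular.

Let $\cH$ be a declared class of encoders. \emph{Joint least squares} draws one pair
$(G_i,T_i)$ per source observation and returns an $n^{-2}$-minimizer of
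\begin{equation}\label{eq:ls}
 \frac1n\sum_{i=1}^n\|F_{v,h}(S_{i,T_i},Z_i,T_i)-U_{i,T_i}\|^2
\end{equation}
over $\cV_{s,N_s}\times\cH$, where $N_s\asymp(n/\ell_n^3)^{D_s/(2r+D_s)}$.
\citet{HH2026} take $\cH$ to be a neural sieve. Their procedure TFM-Freeze then
fixes the encoder, fits a target head by least squares, and generates with the
flow of the fitted field. TFM-Adapt also fits an additive correction to the encoder.

A restriction to a class is part of the problem. An injective encoder has zero
deficiency, and small deficiency helps the target task only when the encoder admits
a simple target head. Our upper bound holds for every declared class.

\subsection{The balanced residual criterion}\label{sec:criterion}
Let $K$ be a positive semidefinite $n\times n$ matrix with diagonal entries at most
$1/4$. By Lemma~\ref{lem:balance}, there is a unique $\lambda\in[3/4,1]^n$ for which
\[
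 \sA(K)=\{K+\diag(\lambda)\}^{-1}
\]
has unit diagonal. The form $y^\top\sA(K)y$ is the optimal value of a weighted ridge
regression. Independent centered noise adds the sum of its variances to the mean of
this form, whatever the kernel $K$ may be.

We build $K$ from two standard facts \citep[Chapter 4]{GineNickl2016}.
\begin{enumerate}[label=(F\arabic*)]
\item For $0<\eta\le2^r$, the ball $\cB$ has a supremum-norm $\eta$-net
$\cB_\eta\subset\cB$ with $\log(2|\cB_\eta|)\le C\eta^{-\gamma}$.
\item There are functions $\varphi_{j\nu}:\R^D\to[-1,1]$, for $j\ge0$ and
$\nu\in I_j$, with $|I_j|\le C2^{jD}$ and Lipschitz constants at most $C2^j$. Each is
supported in a cube of side $C2^{-j}$ centered at a point of $2^{-j}\mathbb Z^D$, with
at most $2^D$ functions per center. Every $g$ with $C^r$ norm at most $B_g$ on
$[-K_x,K_x]^d\times[-1,1]^{k+p_{s,c}}$ has coefficients
$\|\theta_{j\nu}\|\le C2^{-jr}$ such that, on this rectangle,
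\[
 \Big\|g-\sum_{j\le J}\sum_{\nu\in I_j}\theta_{j\nu}\varphi_{j\nu}\Big\|_\infty
 \le C2^{-Jr}\qquad(J\ge0).
\]
\end{enumerate}
For (F2), extend $g$ to $\R^D$ and use compactly supported wavelets of regularity
greater than $r$, normalized in supremum norm.

Given an accuracy $\epsilon\in(0,1]$, let $J$ be the least integer with
$2^{-Jr}\le\epsilon$. For $0\le j\le J$ put
\begin{equation}\label{eq:eta}
 a_j=(1+\min\{j,J-j\})^{-2},\qquad \eta_j=a_j\,\epsilon\,2^{j(r-1)}.
\end{equation}
Then $\sum_ja_j\le4$. Since $r>1$, we also have $c\epsilon\le\eta_j\le2^{r-j}$. Fix
$C_1=C_1(r)$ such that $\eta_j+2\epsilon\le C_1\eta_j$.

\begin{algo}[Balanced source selection]\label{alg}
The inputs are the source sample, one base draw $G_i$ per observation, the class
$\cH$ and the accuracy $\epsilon$.
\begin{enumerate}
\item For each point of $\cB_\epsilon$, keep one member of $\cH$ within distance
$2\epsilon$ of it, if there is one. Call the resulting set $\cC$. For $h\in\cC$, let
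$h^{(j)}$ be a nearest point of $\cB_{\eta_j}$, so that
$\|h-h^{(j)}\|_\infty\le C_1\eta_j$.
\item For $h\in\cC$ and $\tau\in[0,1]$, put
$y_{ij}=(S_{i,\tau},h^{(j)}(Z_{i,0}),Z_{i,c})$. Let $n_{j\nu}$ count the $i$ for which
$y_{ij}$ is within distance $C_1\eta_j$ of the support of $\varphi_{j\nu}$. Define
\begin{equation}\label{eq:kernel}
 \pi_{j\nu}=a_j\epsilon^22^{2jr}\big(n_{j\nu}+C_0n2^{-jD}\big),\qquad
 (K_j)_{il}=\sum_{\nu\in I_j}
 \frac{\varphi_{j\nu}(y_{ij})\varphi_{j\nu}(y_{lj})}{\pi_{j\nu}},
\end{equation}
and set $A_{h,\tau}=\sA(K_0+\dots+K_J)$.
\item Let $\mathbf U_\tau$ be the $n\times d$ matrix with rows $U_{i,\tau}$. Return a
minimizer $\widehat h$ over $\cC$ of
\[
 \int_0^1\tr\big(\mathbf U_\tau^\top A_{h,\tau}\mathbf U_\tau\big)\dd\tau .
\]
\end{enumerate}
\end{algo}
The constant $C_0$ is fixed in \eqref{eq:diag} so that the kernel has diagonal at
most $1/4$. Each level reads the encoder at its own precision. The counts $n_{j\nu}$
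ensure that a good fit survives when all the $h^{(j)}$ are replaced by $h$.

\section{Theoretical guarantees}\label{sec:theory}
\subsection{Assumptions and rates}
The following conditions are Assumptions 1--3 of \citet{HH2026}. We use the source
part of the second and the version of the third that holds on the whole declared
class.

\begin{assumption}[Bounded experiment and true flow]\label{ass:path}
For each task, $\|U_{j,T}\|\le B_U$ and $S_{j,T}\in[-K_x,K_x]^{d_j}$ almost surely. For
almost every $z$, the field $v_j^0(\cdot,z,\cdot)$ has unique characteristics from the
base law, and their law at time $\tau$ is that of $S_{j,\tau}$ given $Z_j=z$.
\end{assumption}

\begin{assumption}[Smooth source comparator]\label{ass:smooth}
There are $h_0\in\cB$ and an $r$-regular head $g_0$ with
$\|v_s^0-F_{g_0,h_0}\|_s\le\zeta$.
\end{assumption}

\begin{assumption}[Calibration and reduced-mean regularity]\label{ass:transfer}
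For every $h\in\cH$, we have $\cD_t(h)\le\kappa\cD_s(h)+\Delta^2$, and $m_{t,h}$ is given
by an $r_t$-regular head, where $r_t>1$.
\end{assumption}

Define
\begin{equation}\label{eq:mu}
 \mu_0=\max\Big\{r\gamma,\ \frac{D+\gamma}2\Big\},\qquad
 \mu=\max\{\mu_0,\ D-2r\},\qquad \epsilon_n=n^{-r/(2r+\mu)}.
\end{equation}
Then $\epsilon_n^2$ is the largest of the three terms in the abstract. In the same
notation, \eqref{eq:old} has $\max\{r\gamma,D+1\}$ in place of $\mu$. The constants
$c$ and $C$ depend on the dimensions and on the fixed smoothness, envelope and sieve
parameters. In Theorem~\ref{thm:lower} they may also depend on $\kappa$. They never
depend on the sample sizes or on $\cH$.

\subsection{An upper bound for the deficiency}
\begin{theorem}[Deficiency of balanced source selection]\label{thm:upper}
Suppose that the source task satisfies Assumptions~\ref{ass:path}
and~\ref{ass:smooth}. Let $\epsilon\in[\epsilon_n,1]$, and let $\cH$ be any class
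containing an encoder within supremum distance $\epsilon$ of $h_0$. Then
Algorithm~\ref{alg} returns $\widehat h\in\cH$ with
\[
 \E\cD_s(\widehat h)\le C(\zeta^2+\epsilon^2).
\]
In particular, for $\epsilon=\epsilon_n$,
\[
 \E\cD_s(\widehat h)\le
 C\big\{\zeta^2+n^{-2\beta/(2\beta+p)}+n^{-4r/(4r+D+p/\beta)}+n^{-2r/D}\big\}.
\]
\end{theorem}
\proofin{app:upper}
The law of the state and context is unknown and may be singular. The conditional
label variance may be any bounded function. By Lemma B.2 of \citet{HH2026}, their
encoder sieve at resolution $C\epsilon^{-\gamma}$ is an admissible choice of $\cH$.

\begin{corollary}[Transfer with the improved source term]\label{cor:transfer}
In addition to the conditions of Theorem~\ref{thm:upper}, suppose that the target task
satisfies Assumptions~\ref{ass:path} and~\ref{ass:transfer}. Then the exactly
integrated TFM-Freeze generator $\widehat P$ built on $\widehat h$ satisfies
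\[
 \E\cW_t^2(\widehat P)\le
 C\{\rho_{r_t,D_t}(n_t)+\kappa(\zeta^2+\epsilon^2)+\Delta^2\}.
\]
If $\widehat h$ satisfies the correctability condition of \citet[Assumption 4]{HH2026}
in place of Assumption~\ref{ass:transfer}, then the bounds for TFM-Adapt in their
Theorem 2 hold with $\zeta^2+\epsilon^2$ in place of their source term $R_s(n_s)$.
\end{corollary}
\proofin{app:upper}

\subsection{How far the source term can be improved}
In the next two theorems we assume that $p>k$, that $K_x\ge1$, and that $B_U$ exceeds a
constant depending only on $d_s$ and $d_t$.

\begin{theorem}[Lower bounds for source learning and transfer]\label{thm:lower}
Let $1<r_t\le r$ and $\kappa>0$. There are base laws and interpolations, not depending on
$n$, with the following property. For all large $n$ there are a finite class
$\cH\subset\cB$ and a finite family $\mathcal P$ of source--target pairs. Every pair
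satisfies Assumptions~\ref{ass:path}--\ref{ass:transfer} with $\zeta=\Delta=0$ and has a
common sufficient representation $h_0\in\cH$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item Every estimator $\widehat h\in\cH$ based on the source sample satisfies
\[
 \max_{\mathcal P}\E\cD_s(\widehat h)\ge c\,n^{-2r/(2r+\mu_0)}.
\]
\item For every $n_t$, every fitted generator $\widehat P$ that reads the common context
only through such an $\widehat h$ satisfies
$\max_{\mathcal P}\E\cW_t^2(\widehat P)\ge c\,n^{-2r/(2r+\mu_0)}$.
\item If $n_t\le n^{(2r+\gamma)/(2r+\mu_0)}$, the bound in (b) holds for every generator
computed from the two samples.
\end{enumerate}
For the same source interpolation there is also a family satisfying
Assumptions~\ref{ass:path} and~\ref{ass:smooth}, with $\zeta=0$ and a known $h_0$, on which
\begin{enumerate}[label=(\alph*),start=4]
\item every estimator $\widehat F$ satisfies
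$\max\E\|\widehat F-v_s^0\|_s^2\ge c\,n^{-2r/(2r+D)}$.
\end{enumerate}
\end{theorem}
\proofin{app:lower}
We have $\mu=\mu_0$ exactly when
\begin{equation}\label{eq:range}
 D\le\max\{4r+\gamma,\ r(2+\gamma)\}.
\end{equation}
In this range, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
 \sup_{\Psi,\,\cH}\ \inf_{\widehat h\in\cH}\ \sup_{h_0\in\cH,\ \zeta=0}
 \E\cD_s(\widehat h)
 \ \asymp\ n^{-2\beta/(2\beta+p)}+n^{-4r/(4r+D+p/\beta)}.
\]
The outer supremum is over base laws, interpolations and classes $\cH\subset\cB$. The inner
one is over source laws satisfying Assumptions~\ref{ass:path} and~\ref{ass:smooth}.
Whenever $D>r\gamma$ we have $\mu<D$, whether or not \eqref{eq:range} holds. Part (d) then
shows that the representation is learned polynomially faster than the source velocity can be.

Part (c) shows that the new exponent can govern the entire transfer problem. Take
$r=r_t=3/2$, $\gamma=4$, $D=9$, $D_t=3$ and $n_t=\lfloor n^{14/19}\rfloor$. The target term in
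Corollary~\ref{cor:transfer} is $n^{-7/19}$ up to logarithms. The minimax Wasserstein risk over
all procedures is therefore of order $n^{-6/19}$, whereas \eqref{eq:old} gives $n^{-3/13}$.

The proof uses a specially built interpolation. Some departure from the linear path is
unavoidable in this framework.

\begin{proposition}[The bounded linear path is degenerate]\label{prop:linear}
If $S_\tau=(1-\tau)G+\tau X$ and Assumptions~\ref{ass:path} and~\ref{ass:smooth} hold with
$\zeta=0$, then $X$ is almost surely a function of $Z$.
\end{proposition}
\proofin{app:path}

\subsection{Joint least squares and the rate comparison}
\begin{theorem}[Joint least squares pays for the head]\label{thm:ls}
Let $p_{s,c}=0$ and $D_s>2r$. There are a base law, an interpolation and a class
$\cH=\{h_0,h_1\}\subset\cB$ of two linear encoders with the following property. For all large
$n$, some source law satisfies Assumptions~\ref{ass:path} and~\ref{ass:smooth} with this $h_0$
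and $\zeta=0$, while the encoder $\widehat h_{\rm LS}$ returned by \eqref{eq:ls} has
\[
 \E\cD_s(\widehat h_{\rm LS})\ge c\,\rho_{r,D_s}(n)/\ell_n^3 .
\]
\end{theorem}
\proofin{app:ls}
The wrong encoder is independent of the response. It wins because it spreads the observations
apart, which lets a Lipschitz head fit more noise. If $r\gamma<D_s$, Algorithm~\ref{alg} is
polynomially better on the same example.

The table compares the rates when $D>r\gamma$ and \eqref{eq:range} holds, with logarithms
suppressed. The last column takes $r=2$, $p=\beta$ and $D=9$.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Quantity & Rate & Example\\
\midrule
Deficiency of joint least squares & $n^{-2r/(2r+D+1)}$ & $n^{-2/7}$\\
Error of any source velocity estimate & at least $n^{-2r/(2r+D)}$ & $n^{-4/13}$\\
Minimax deficiency & $n^{-2r/(2r+\mu_0)}$ & $n^{-4/9}$\\
\bottomrule
\end{tabular}
\end{center}

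These results have limits. Outside \eqref{eq:range} the upper and lower bounds differ, and we
do not claim that $n^{-2r/D}$ is necessary. The lower bound is a worst case over interpolations
and classes, so a particular choice may allow a better rate. Theorem~\ref{thm:ls} concerns a
two-element class and not the full neural encoder sieve. Finally, Algorithm~\ref{alg} uses the
smoothness indices and searches a net, and we make no claim about its running time.

\appendix
\section{The balanced criterion and the upper bound}\label{app:upper}
\subsection{Balancing a ridge residual}
\begin{lemma}[Existence and low-rank stability]\label{lem:balance}
Let $K\succeq0$ have diagonal entries at most $1/4$. There is a unique $\lambda\in[3/4,1]^n$
such that $\sA(K)=\{K+\diag(\lambda)\}^{-1}$ has unit diagonal, and
$0\preceq\sA(K)\preceq\frac43I$. If $K'$ is another such matrix and $K-K'$ has rank at most
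$m$, then
\[
 \|\sA(K)-\sA(K')\|_F\le8\sqrt m .
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: A contraction.}
For $\lambda\in[3/4,1]^n$, let $M_i$ be $K+\diag(\lambda)$ with row and column $i$ removed. Let
$k_i$ be column $i$ of $K$ with entry $i$ removed. Put
$s_i(\lambda)=K_{ii}-k_i^\top M_i^{-1}k_i$. This is a Schur complement of a positive
semidefinite matrix, so $0\le s_i\le1/4$. The $i$th diagonal entry of
$\{K+\diag(\lambda)\}^{-1}$ is $1/(\lambda_i+s_i)$. Also,
\[
 \sum_l|\partial s_i/\partial\lambda_l|=\|M_i^{-1}k_i\|^2
 \le\tfrac43k_i^\top M_i^{-1}k_i\le\tfrac13 .
\]
Thus $\lambda\mapsto1-s(\lambda)$ is a contraction of $[3/4,1]^n$ in the maximum norm. Its
unique fixed point is the required $\lambda$.

\step{Step 2: Perturbation.}
Write $A=\sA(K)$, $A'=\sA(K')$, $\delta=\lambda'-\lambda$ and $R=A(K'-K)A'$. Then
\begin{equation}\label{eq:resolvent}
 A-A'=R+A\diag(\delta)A'.
\end{equation}
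Hence $\|R\|_\op\le\frac43+\frac{16}9\cdot\frac14<2$. Since $R$ has rank at most $m$, we get
$\|R\|_F\le2\sqrt m$. The diagonal of \eqref{eq:resolvent} reads
$(A\circ A')\delta=-(R_{ii})_i$, where $\circ$ is the entrywise product. Now
$\sum_{l\ne i}A_{il}^2=(A^2)_{ii}-1\le1/3$, and likewise for $A'$. By Cauchy--Schwarz, the
symmetric matrix $A\circ A'$ has unit diagonal and absolute off-diagonal row sums at most $1/3$.
Therefore $A\circ A'\succeq\frac23I$ and $\|\delta\|\le3\sqrt m$. Substituting in
\eqref{eq:resolvent} gives $\|A-A'\|_F\le(2+\frac{16}3)\sqrt m$.
\end{proof}

We use three further facts. First, if $K=\Phi\diag(\pi)^{-1}\Phi^\top$ and all $\pi_\nu$ and
$\lambda_i$ are positive, then the ridge identity gives
\begin{equation}\label{eq:ridge}
 \tr\big[f^\top\{K+\diag(\lambda)\}^{-1}f\big]
 =\min_\theta\Big\{\sum_i\frac{\|f_i-(\Phi\theta)_i\|^2}{\lambda_i}
 +\sum_\nu\pi_\nu\|\theta_\nu\|^2\Big\}.
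\end{equation}
Second, if $\E e^{Y_l/b}\le1$ for $l=1,\dots,L$, then Jensen's inequality gives
\begin{equation}\label{eq:max}
 \E\max_lY_l\le b\log L .
\end{equation}
Third, let $\xi$ have independent centered entries bounded by a constant. For a matrix $B$ with
zero diagonal, the Hanson--Wright inequality \citep[Theorem 1.1]{RV2013} states that
\[
 \PP(|\xi^\top B\xi|>t)\le2\exp\{-c\min(t^2/\|B\|_F^2,\ t/\|B\|_\op)\}.
\]
For $L$ such matrices with $\|B_l\|_F\le b$ and $\|B_l\|_\op\le4/3$, a union bound and
integration give
\begin{equation}\label{eq:hw}
 \E\max_l|\xi^\top B_l\xi|\le C\{b\sqrt{\log(2L)}+\log(2L)\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}
\textbf{Step 1: Scales and notation.}
Since $\epsilon\ge\epsilon_n$ and $2^{-Jr}\le\epsilon\le2^{r}2^{-Jr}$,
\begin{equation}\label{eq:budget}
 \epsilon^{-\gamma}\le2^{Jr\gamma}\le2^{J\mu}\le Cn\epsilon^2 .
\end{equation}
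By (F1), $\log(2|\cC|)\le Cn\epsilon^2$. The set $\cC$ contains some $h_*$ with
$\|h_*-h_0\|_\infty\le3\epsilon$. Because $\eta_j\le C2^{-j}$, each observation is counted in at
most $C$ of the numbers $n_{j\nu}$ at level $j$.

Put $\pi_j^\circ=C_0a_jn\epsilon^22^{j(2r-D)}$, so that $\pi_j^\circ\le\pi_{j\nu}$. Define the
deterministic kernel
\[
 k^\circ(y,y')=\sum_{j\le J}\sum_{\nu\in I_j}
 \varphi_{j\nu}(y)\varphi_{j\nu}(y')/\pi_j^\circ .
\]
Using $D-2r\le\mu$ and \eqref{eq:budget}, both $k^\circ(y,y)$ and the diagonal entries of
$\sum_jK_j$ are at most
\begin{equation}\label{eq:diag}
 \sum_{j\le J}\frac C{\pi_j^\circ}
 \le\frac C{C_0n\epsilon^2}\sum_{j\le J}(1+J-j)^22^{j\mu}\le\frac C{C_0}\le\frac14
\end{equation}
for a large fixed $C_0$. The algorithm is therefore well defined.

For a fixed $\tau$, put $f_i=v_s^0(S_{i,\tau},Z_i,\tau)$ and $\xi_i=U_{i,\tau}-f_i$. Let $f$ and
$\xi$ be the matrices with these rows. Since $T$ is independent of $(G,X,Z)$, the following holds
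for almost every $\tau$. We have $\|f_i\|\le B_U$, and given the design $(S_{i,\tau},Z_i)_{i\le n}$
the $\xi_i$ are independent, centered and bounded by $2B_U$. Also
$\cD_s(h)=\int_0^1\cD^\tau(h)\dd\tau$, where
\[
 \cD^\tau(h)=\inf_{g\ \rm measurable}\E\|f_1-g(S_{1,\tau},h(Z_{1,0}),Z_{1,c})\|^2 .
\]
The matrix $A_{h,\tau}$ is a function of the design. The criterion at time $\tau$ equals
\begin{equation}\label{eq:split}
 \|\xi\|_F^2+Q_\tau(h)+2L_\tau(h)+R_\tau(h),
\end{equation}
where
\[
 Q_\tau(h)=\tr(f^\top A_{h,\tau}f),\quad L_\tau(h)=\tr(f^\top A_{h,\tau}\xi),\quad
 R_\tau(h)=\tr\{\xi^\top(A_{h,\tau}-I)\xi\}.
\]
Steps 2--5 hold at a fixed $\tau$, with constants independent of $\tau$. We write
\[
 (\Phi\theta)_i=\sum_{j,\nu}\theta_{j\nu}\varphi_{j\nu}(y_{ij}),\qquad
 \pen_j(\theta)=\sum_\nu\pi_{j\nu}\|\theta_{j\nu}\|^2,\qquad \pen=\sum_j\pen_j .
\]

\step{Step 2: The signal term is small at $h_*$.}
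Let $\theta^0$ be the coefficients of $g_0(\cdot,\tau)$ from (F2). Since
$\|h_*^{(j)}-h_0\|_\infty\le C\eta_j$,
\[
 \|(\Phi\theta^0)_i-F_{g_0,h_0}(S_{i,\tau},Z_i,\tau)\|
 \le C2^{-Jr}+C\sum_j2^{-jr}2^j\eta_j\le C\epsilon .
\]
Since $\sum_\nu n_{j\nu}\le Cn$ and $|I_j|\le C2^{jD}$, we have
$\pen_j(\theta^0)\le Ca_jn\epsilon^2$. By \eqref{eq:ridge} and $\lambda_i\ge3/4$,
\[
 Q_\tau(h_*)\le C\sum_i\|f_i-F_{g_0,h_0}(S_{i,\tau},Z_i,\tau)\|^2+Cn\epsilon^2 .
\]
Consequently,
\begin{equation}\label{eq:Qstar}
 \E\int_0^1Q_\tau(h_*)\dd\tau\le Cn(\zeta^2+\epsilon^2).
\end{equation}

\step{Step 3: Return from the coarse encoders to $h$.}
Fix $h\in\cC$. Put $y_i=(S_{i,\tau},h(Z_{i,0}),Z_{i,c})$ and
$(\Phi^\circ\theta)_i=\sum_{j,\nu}\theta_{j\nu}\varphi_{j\nu}(y_i)$. The difference
$\varphi_{j\nu}(y_i)-\varphi_{j\nu}(y_{ij})$ is at most $C2^j\eta_j=Ca_j\epsilon2^{jr}$ in absolute
value. It vanishes unless $i$ is counted in $n_{j\nu}$. Hence the level-$j$ part of
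$\Phi^\circ\theta-\Phi\theta$ has squared Frobenius norm at most
\[
 Ca_j^2\epsilon^22^{2jr}\sum_\nu n_{j\nu}\|\theta_{j\nu}\|^2\le Ca_j\pen_j(\theta).
\]
Summing the norms and applying Cauchy--Schwarz gives
$\|\Phi^\circ\theta-\Phi\theta\|_F^2\le C\pen(\theta)$ for every $\theta$. Therefore
\[
 \|f-\Phi^\circ\theta\|_F^2+\sum_{j,\nu}\pi_j^\circ\|\theta_{j\nu}\|^2
 \le C\{\|f-\Phi\theta\|_F^2+\pen(\theta)\}.
\]
Minimize over $\theta$ and use \eqref{eq:ridge} on both sides, recalling that $\lambda_i\le1$. With
$K^\circ=(k^\circ(y_i,y_l))_{i,l}$, we obtain
\begin{equation}\label{eq:return}
 \tr\{f^\top(I+K^\circ)^{-1}f\}\le CQ_\tau(h).
\end{equation}

\step{Step 4: The signal term controls the population deficiency.}
Let
\[
 g_i(y)=(k^\circ(y,y_l))_{l<i}\,(I+K^\circ_{<i})^{-1}f_{<i}
\]
be the ridge predictor built from the first $i-1$ noiseless values, with $g_1=0$. Successive Schur
complements give the identity of \citet{Zhdanov2013},
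\[
 \tr\{f^\top(I+K^\circ)^{-1}f\}=\sum_{i=1}^n\frac{\|f_i-g_i(y_i)\|^2}{1+s_i},
 \qquad 0\le s_i\le k^\circ(y_i,y_i)\le\tfrac14 .
\]
Project $g_i$ onto the ball of radius $B_U$, and let $E_i$ be its squared error at $y_i$ after
projection. Then $0\le E_i\le b:=4B_U^2$, and $\sum_iE_i\le CQ_\tau(h)$ by \eqref{eq:return}. The
function $g_i$ is determined by the first $i-1$ observations. Given them, $E_i$ therefore has mean at
least $\cD^\tau(h)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-E_i/b}$ is at most
$e^{-\cD^\tau(h)/(2b)}$. Multiplying over $i$ and applying \eqref{eq:max} gives
\begin{equation}\label{eq:pop}
 \E\max_{h\in\cC}\{n\cD^\tau(h)/2-CQ_\tau(h)\}\le b\log|\cC|\le Cn\epsilon^2 .
\end{equation}

\step{Step 5: The noise terms.}
Condition on the design. Hoeffding's lemma and $A_{h,\tau}^2\preceq\frac43A_{h,\tau}$ give
$\E e^{tL_\tau(h)}\le\exp\{\frac83t^2B_U^2Q_\tau(h)\}$ for all real $t$. Apply \eqref{eq:max} to the
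variables $\pm2L_\tau(h)-Q_\tau(h)/2$, with $b=64B_U^2/3$. This yields
\begin{equation}\label{eq:lin}
 \E\max_{h\in\cC}\{2|L_\tau(h)|-Q_\tau(h)/2\}\le Cn\epsilon^2 .
\end{equation}

For the quadratic term, add the levels from finest to coarsest. Put $A^{(j)}=\sA(K_j+\dots+K_J)$ and
$A^{(J+1)}=\sA(0)=I$, so that
\[
 A_{h,\tau}-I=\sum_{j=0}^J(A^{(j)}-A^{(j+1)}).
\]
The $j$th difference has zero diagonal and operator norm at most $4/3$. Since $K_j$ has rank at most
$C2^{jD}$, Lemma~\ref{lem:balance} bounds its Frobenius norm by $C2^{jD/2}$. It depends on $h$ only
through $(h^{(j)},\dots,h^{(J)})$. For $l\ge j$, \eqref{eq:eta} gives
$\eta_j/\eta_l\le(1+l-j)^22^{-(l-j)(r-1)}$, and hence
\begin{equation}\label{eq:tail}
 \sum_{l\ge j}\eta_l^{-\gamma}\le C\eta_j^{-\gamma}.
\end{equation}
By (F1), the number $L_j$ of possible $j$th differences satisfies $\log(2L_j)\le C\eta_j^{-\gamma}$.
Applying \eqref{eq:hw} to each column of $\xi$ gives
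\[
 \E\max_{h\in\cC}|R_\tau(h)|\le C\sum_{j=0}^J\big(2^{jD/2}\eta_j^{-\gamma/2}+\eta_j^{-\gamma}\big).
\]
By \eqref{eq:tail}, the second terms sum to at most $C\eta_0^{-\gamma}=C\epsilon^{-\gamma}$. For the
first terms, \eqref{eq:mu} gives
\[
 2^{jD/2}\eta_j^{-\gamma/2}
 \le(1+J-j)^\gamma\,2^{j(D+\gamma)/2+(J-j)r\gamma/2}
 \le(1+J-j)^\gamma\,2^{J\mu-(J-j)\mu/2}.
\]
Summing over $j$ and using \eqref{eq:budget}, we obtain
\begin{equation}\label{eq:quad}
 \E\max_{h\in\cC}|R_\tau(h)|\le Cn\epsilon^2 .
\end{equation}

\step{Step 6: Conclusion.}
The term $\|\xi\|_F^2$ in \eqref{eq:split} does not depend on $h$. Comparing the criterion at
$\widehat h$ and at $h_*$ gives
\[
 \frac12\int Q_\tau(\widehat h)\dd\tau\le\frac32\int Q_\tau(h_*)\dd\tau
 +2\int\max_{h\in\cC}\{2|L_\tau(h)|-Q_\tau(h)/2+|R_\tau(h)|\}\dd\tau .
\]
By \eqref{eq:Qstar}, \eqref{eq:lin} and \eqref{eq:quad}, the right side has mean at most
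$Cn(\zeta^2+\epsilon^2)$. Integrating \eqref{eq:pop} over $\tau$ now gives
$n\E\cD_s(\widehat h)\le Cn(\zeta^2+\epsilon^2)$. \qed

\subsection{Proof of Corollary~\ref{cor:transfer}}
Lemma C.3 of \citet{HH2026} and Steps 3--5 of the proof of their Theorem 1 use only that the encoder is
independent of target training and satisfies Assumption~\ref{ass:transfer}. They give
\[
 \E\cW_t^2(\widehat P)\le C\{\rho_{r_t,D_t}(n_t)+\kappa\E\cD_s(\widehat h)+\Delta^2\}.
\]
Insert Theorem~\ref{thm:upper}. In the proof of their Theorem 2, the definition of the source estimator is
used only in Step 1, to show $\E\cD_s(\widehat h_s)\le CR_s(n_s)$. Replace that step by
Theorem~\ref{thm:upper}. \qed

\section{An interpolation with bounded labels and smooth velocities}\label{app:path}
\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Fix a context $z$ outside a null set and condition on it. Then $G$ and $X$ are bounded and independent, and
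$v=F_{g_0,h_0}(\cdot,z,\cdot)$ is uniformly continuous. For continuous $\psi$, the identity
\[
 \E\psi(S_\tau)(X-G)=\E\psi(S_\tau)v(S_\tau,\tau)
\]
holds for almost every $\tau$. By continuity it holds for every $\tau$. In particular, $v(G,0)=\E X-G$.

Let $a$ and $b$ be the essential suprema of the $i$th coordinates $G_{(i)}$ and $X_{(i)}$. For $0<\tau<1$,
consider the event that the $i$th coordinate of $S_\tau$ exceeds $(1-\tau)a+\tau b-\tau^2$. It has positive
probability, and on it $X_{(i)}>b-\tau$ and $G_{(i)}>a-\tau^2/(1-\tau)$. As $\tau\downarrow0$, the conditional
mean of $X_{(i)}-G_{(i)}$ on this event tends to $b-a$. That of the $i$th coordinate of $v(S_\tau,\tau)$ tends
to $\E X_{(i)}-a$. The two conditional means are equal, so $\E X_{(i)}=b$ and $X_{(i)}$ is constant.
\end{proof}

We now construct the interpolation used in the lower bounds. Let $\mathcal Q=[-1,1]^d$, let $G$ be uniform on
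$\mathcal Q$, and write $\|\cdot\|_2$ for the $L_2$ norm under this law. Let $\fold:\R\to[-1,1]$ be the
$4$-periodic function that is the identity on $[-1,1]$ and satisfies $\fold(2-x)=\fold(x)$. It acts on vectors
coordinatewise.

By splitting binary digits, fix two Borel maps. The first turns $G$ into a uniform vector $E\in[-2,2)^d$ and an
independent uniform sign $\varsigma$. The second is applied to $|X_1|$, where $X_1$ is the first coordinate of
$X$. It returns a vector $Y$ that is uniform on $[-2,2)^d$ whenever $|X_1|$ is uniform on $[0,1]$. Fix a smooth
function $a$ equal to $1$ on $[0,5/8]$ and to $0$ on $[3/4,1]$. Put
\[
 \Xi_\tau=a(\tau)E+8(1-\tau)\varsigma e_1,\qquad G'=\fold(X+\Xi_{1/2}).
\]
Let $E',E''\in[-2,2)^d$ be congruent to $Y-G$ and $Y-G'$ modulo $4$, and define
\begin{equation}\label{eq:path}
 S_\tau=\begin{cases}
 \fold(G+4\tau E'),&0\le\tau\le1/4,\\
 \fold\{G'+(2-4\tau)E''\},&1/4\le\tau\le1/2,\\
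 \fold(X+\Xi_\tau),&1/2\le\tau\le1.
 \end{cases}
\end{equation}
This path is a Borel function of $(G,X)$. It joins $G$ to $X$ inside $\mathcal Q$, and its speed is bounded by a
constant depending on $d$. The passage through a uniform intermediate point follows the generalized
incompressible flows of \citet{Brenier1989}.

\begin{lemma}[Velocities of the folded path]\label{lem:path}
There is $c_d\in(0,1/2]$ with the following property. Call $\phi:\mathcal Q\to[-c_d,c_d]$ admissible if it is
Lipschitz and odd in $x_1$. Put $\widetilde\phi=\phi\circ\fold$ and
\[
 \varrho_\phi(x,\tau)=\E\widetilde\phi(x-\Xi_\tau),\qquad
 \sj_\phi(x,\tau)=\E\{\dot\Xi_\tau\widetilde\phi(x-\Xi_\tau)\},\qquad
 v_\phi=\frac{\sj_\phi}{1+\varrho_\phi}.
\]
\begin{enumerate}[label=(\roman*)]
\item Let $X$ have density $1+\phi$ relative to the uniform law, with $\phi$ admissible. Then $S_\tau$ has
density $1+\varrho_\phi(\cdot,\tau)\in[1/2,3/2]$, the true velocity is $v_\phi$, and Assumption~\ref{ass:path}
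holds.
\item For admissible $\phi$ and $\phi'$, we have
$\int_0^1\|v_\phi-v_{\phi'}\|_2^2\dd\tau\asymp\|\phi-\phi'\|_2^2$.
\item Suppose that $\phi$ depends on parameters $(u,z_c)$ and that $\widetilde\phi$ has $C^r$ norm at most
$\delta\le c_d$ in $(x,u,z_c)$. Then $v_\phi$ has $C^r$ norm at most $C\delta$ in $(x,u,z_c,\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Step 1: The last leg.}
Obtain $\widetilde X$ from $X$ by replacing each coordinate $x$ by $2-x$ independently with probability $1/2$. On
the torus $(\R/4\mathbb Z)^d$, the vector $\widetilde X$ has density $1+\widetilde\phi$. The law of the process
$\Xi$ is invariant under sign changes of coordinates. Hence $\fold(\widetilde X+\Xi)$ and $\fold(X+\Xi)$ have the
same law as processes. For the same reason, the law of $\widetilde X+\Xi$ is invariant under the reflections
$x_i\mapsto2-x_i$.

These reflections leave the folded process unchanged, and the images of $\mathcal Q$ under them tile the torus. We
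may therefore condition on $\widetilde X+\Xi_\tau\in\mathcal Q$ without changing the law of the folded process. On
this event, the folded process has position $\widetilde X+\Xi_\tau$ and velocity $\dot\Xi_\tau$. Given $\Xi$, the
position has density $1+\widetilde\phi(\cdot-\Xi_\tau)$ on the torus. Bayes' formula and $\E\dot\Xi_\tau=0$ give the
stated density and velocity for $\tau>1/2$.

\step{Step 2: The first two legs.}
Since $\phi$ is odd in $x_1$, the variable $|X_1|$ is uniform, and hence so is $Y$. Both $G$ and $G'$ are uniform and
independent of $X$. Thus $E'$ is uniform and independent of $G$, and $E''$ is uniform and independent of $G'$. The
argument of Step 1 with $\phi=0$ shows that the first two legs have uniform marginals and zero mean velocity. This
agrees with the formulas, because averaging over $E$ gives $\varrho_\phi=0$ and $\sj_\phi=0$ for $\tau\le5/8$.

The marginals of $S_\tau$ solve the continuity equation for $v_\phi$, which is bounded and Lipschitz on
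$\R^d\times[0,1]$. Such a solution is the image of its initial law under the flow
\citep[Proposition 8.1.8]{AGS2008}. This proves (i).

\step{Step 3: Norms.}
Let $\psi=\phi-\phi'$. For $\tau\ge3/4$ and $b=8(1-\tau)$,
\[
 \sj_\psi(x,\tau)=4\{\widetilde\psi(x+be_1)-\widetilde\psi(x-be_1)\}e_1 .
\]
The function $\|\sj_\psi\|^2$ is invariant under the reflections, so we may average it over the torus. As $\tau$ runs
through $[3/4,1]$, the shift $2b$ runs through a full period. The cross term therefore integrates to zero, since
$\widetilde\psi$ is odd in $x_1$. This gives
\[
 \int_{3/4}^1\|\sj_\psi\|_2^2\dd\tau=8\|\psi\|_2^2 .
\]
At every time, Jensen's inequality gives $\|\sj_\psi\|_2+\|\varrho_\psi\|_2\le C\|\psi\|_2$. Finally,
\[
 (1+\varrho_\phi)(v_\phi-v_{\phi'})=\sj_\psi-v_{\phi'}\varrho_\psi,\qquad
 \|v_{\phi'}\|_\infty\le Cc_d .
\]
This proves (ii) for small $c_d$. For (iii), the derivatives of $\tau\mapsto\Xi_\tau$ of each order are bounded by
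constants. Hence $\varrho_\phi$ and $\sj_\phi$ have $C^r$ norm at most $C\delta$, and $1+\varrho_\phi\ge1/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Both tasks use the interpolation \eqref{eq:path} in their own dimension. Let $q$ and $m\ge3$ be powers of three. We
consider two cases: either $q=1$, or $m$ is the largest power of three with $m^\beta\le q$. Put $M=m^p$ and $N=q^D$.

\step{Step 1: Contexts and encoders.}
Let
\[
 \mathcal Y=\Big\{\frac i{m\wedge q}+\frac{i'}{2(m\vee q)}:\
 i,i'\in\mathbb Z,\ 0\le i<m\wedge q,\ 0\le i'<\frac{m\vee q}{m\wedge q}\Big\}.
\]
Split $\mathcal Y$ into $m$ consecutive groups of equal size. These groups are $1/(2m)$-separated. Split it also into
$q$ consecutive groups of equal size, which are $1/(2q)$-separated. There is a function $\sigma$ on $[-1,1]$ of bounded
$C^\beta$ norm that maps each of the $q$ groups to its least point. Take $\sigma=0$ if $q=1$, and the identity if
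$m\le q$. In the remaining case $\beta<1$, and piecewise linear interpolation gives a $2$-Lipschitz function.

In both tasks let $Z_0$ be uniform on $\mathcal Y^p$, and let $Z_c$ be independent and uniform. Products of the $m$
groups divide $\mathcal Y^p$ into $M$ equally likely \emph{blocks} $l\in\{1,\dots,m\}^p$. Choose smooth functions
$\chi_l$ with disjoint supports, equal to one on block $l$, whose derivatives of order $i$ are bounded by $C_im^i$.

Consider sign vectors $\omega=(\omega_l)$ with $\omega_l=1$ when $l_p\equiv1$ and $\omega_l=-1$ when $l_p\equiv2$ modulo
three. The other $M/3$ blocks are called \emph{free}. Let $\cH$ consist of the maps
\[
 h_\omega(z)=c_0(\sigma(z_1),\dots,\sigma(z_k))+\eta\sum_l\omega_l\chi_l(z)\,e_1,
 \qquad \eta=\frac{c_0}{10}\min\{m^{-\beta},q^{-1}\}.
\]
For a small fixed $c_0$ we have $\cH\subset\cB$. On the design,
\[
 h_\omega(Z_0)=V+\eta\,\Omega\,e_1,
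\]
where $\Omega$ is the sign of the block containing $Z_0$. The vector $V$ is uniform on a set $\mathcal U$ of $q^k$ points
that are $c_0/(2q)$-separated. Thus $h_\omega(Z_0)$ carries the same information as $(V,\Omega)$.

\step{Step 2: Response laws.}
For $w\in\mathcal U$, let $\psi_w$ be a rescaled copy of a fixed smooth cutoff. It equals one within distance $c_0/(10q)$
of $w$ and vanishes beyond distance $c_0/(5q)$. Divide $[0,1]\times[-1,1]^{d-1+p_{s,c}}$ into $q^{d+p_{s,c}}$ congruent
boxes by cutting each side into $q$ parts. In the interior of box $\nu$, place a rescaled copy $b_\nu$ of a fixed nonzero
smooth bump with values in $[0,1]$. For signs $\theta=(\theta_{\nu w})$ and constants $c_1,c_2\in(0,1]$, define
\begin{align*}
 \phi_s(x;u,z_c)&=c_1q^{1-r}\sign(x_1)\sum_{\nu,w}\theta_{\nu w}\,
 b_\nu(|x_1|,x_2,\dots,x_d,z_c)\,\psi_w(u)(u_1-w_1),\\
 \phi_t(x;u)&=c_2c_1q^{1-r}\sin(\pi x_1/2)\sum_w\psi_w(u)(u_1-w_1).
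\end{align*}
Given $Z_j$, let $X_j$ have density $1+\phi_j$ evaluated at $u=h_\omega(Z_{j,0})$. These pairs of laws, indexed by
$(\omega,\theta)$, form $\mathcal P$.

The function $\phi_s$ vanishes near $x_1=0$ and near the boundary of $\mathcal Q$. Also
$\sin(\pi\fold(x_1)/2)=\sin(\pi x_1/2)$. Hence $\widetilde\phi_s$ and $\widetilde\phi_t$ are smooth. Their derivatives of
order $i$ are bounded by $C_ic_1q^{i-r}$, so their $C^r$ norms are at most $Cc_1$. For small $c_1$, Lemma~\ref{lem:path}
gives Assumptions~\ref{ass:path} and~\ref{ass:smooth}, with $h_0=h_\omega$ and $\zeta=0$. Put $\alpha=c_1q^{1-r}\eta$. On
the design,
\begin{equation}\label{eq:ondesign}
 \phi_s=\alpha\,\Omega\sign(x_1)\sum_\nu\theta_{\nu V}b_\nu,\qquad
 \phi_t=c_2\alpha\,\Omega\sin(\pi x_1/2).
\end{equation}

\step{Step 3: Deficiency, calibration and reduced means.}
Let $\omega$ be the true vector and take any $h_{\omega'}\in\cH$. Let $\Omega'$ be its block sign and put
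$\overline\Omega=\E(\Omega\mid V,\Omega')$. Given the reduced context, the responses have the densities
\eqref{eq:ondesign} with $\overline\Omega$ in place of $\Omega$. Apply Lemma~\ref{lem:path}(i) under both conditionings,
and then (ii). This gives
\begin{equation}\label{eq:def}
 \cD_s(h_{\omega'})\asymp\alpha^2\E(\Omega-\overline\Omega)^2,\qquad
 \cD_t(h_{\omega'})\asymp c_2^2\alpha^2\E(\Omega-\overline\Omega)^2 ,
\end{equation}
with constants depending only on the dimensions. For small $c_2$, calibration holds with the given $\kappa$ and with
$\Delta=0$.

Write $\overline\Omega=s_V+s'_V\Omega'$ with $|s_w|,|s'_w|\le1$. The reduced target mean is the velocity obtained from
$\phi_t$ after replacing $u_1-w_1$ by $s_w\eta+s_w'(u_1-w_1)$. Since $\eta\le c_0/q$, its $C^r$ norm is still at most
$Cc_1$. As $r_t\le r$, Assumption~\ref{ass:transfer} holds on all of $\cH$.

We also have
\begin{equation}\label{eq:ham}
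 \E(\Omega-\overline\Omega)^2\ge2\,\PP(\Omega\ne\Omega').
\end{equation}
To see this, condition on $V$ and fix a sign $s$. Since $p>k$, the index $l_p$ is still uniform. Hence the event
$\{\Omega=\Omega'=s\}$ has probability at least $1/3$, and the event $\{\Omega=-s,\Omega'=s\}$ has probability
$\pi_s\le1/3$. On both events $\overline\Omega$ takes the same value $y$. Together they contribute at least
$\pi_s\{(s-y)^2+(s+y)^2\}\ge2\pi_s$.

\step{Step 4: Information about one block.}
Write $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ for the squared Hellinger distance. It is subadditive over products, and
total variation is at most $H$. Put $\Lambda(P,P')=\sum(P-P')^2/(P+P')$, so that $H^2\le\Lambda\le2H^2$. If $P_\pm$ are the
laws of $L$ independent signs with means $\pm m_i$, where $|m_i|\le\alpha$, then
\begin{equation}\label{eq:signs}
 H^2(P_+,P_-)\le\sum_i2\Big(1-\sqrt{1-m_i^2}\Big)\le2L\alpha^2,\qquad \Lambda(P_+,P_-)\le4L\alpha^2 .
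\end{equation}

In a source observation, the law of $(|X_1|,X_2,\dots,X_d,Z)$ does not depend on $(\omega,\theta)$. Condition on these
variables for all observations. Each observation then belongs to a block $l$ and to one of the $N$ equally likely
\emph{cells} $\iota=(\nu,w)$. What remains is the label $\sign(X_1)$, which has mean $\alpha\omega_l\theta_\iota b_\nu$.

Give $\theta$ the uniform prior, and let $\PP_\omega$ be the resulting law of the source sample. Let $\omega'$ differ from
$\omega$ in one free block $l$. Let $n_\iota'$ and $n_\iota$ count the observations of cell $\iota$ inside and outside that
block.

The labels outside the block have the same law under $\PP_\omega$ and $\PP_{\omega'}$. Given them, the $\theta_\iota$ are
independent, with means $t_\iota$ that are the same under both laws. If $P_\pm$ are the laws of the $n_\iota$ outside labels
given $\theta_\iota=\pm1$, then $t_\iota=(P_+-P_-)/(P_++P_-)$. Averaging over these labels gives
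\[
 \E t_\iota^2=\tfrac12\Lambda(P_+,P_-)\le\min\{1,2n_\iota\alpha^2\}.
\]
Now let $P'_\pm$ be the laws of the $n'_\iota$ inside labels given $\omega_l\theta_\iota=\pm1$. Under the two hypotheses, the
conditional laws of these labels are
\[
 R_\pm=\tfrac12(P'_++P'_-)\pm\tfrac12t_\iota(P'_+-P'_-).
\]
Hence
\[
 H^2(R_+,R_-)\le\Lambda(R_+,R_-)=t_\iota^2\Lambda(P'_+,P'_-)\le4t_\iota^2n'_\iota\alpha^2 .
\]
The cells are conditionally independent. Moreover, $\E\sum_\iota n_\iota'=n/M$ and
$\E\sum_\iota n_\iota n_\iota'\le n^2/(NM)$. Summing over cells and averaging, we obtain
\begin{equation}\label{eq:hell}
 H^2(\PP_\omega,\PP_{\omega'})\le\min\Big\{\frac{4n\alpha^2}M,\ \frac{8n^2\alpha^4}{NM}\Big\}.
\end{equation}
By \eqref{eq:ondesign} and \eqref{eq:signs}, including the target sample adds at most $2n_t\alpha^2/M$.

\step{Step 5: Choice of scales and parts (a)--(c).}
If $\mu_0=r\gamma$, take $q=1$ and $m\asymp n^{1/(2\beta+p)}$. Then $\alpha\asymp c_1m^{-\beta}$ and
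$n\alpha^2/M\le Cc_1^2$. Otherwise take $q\asymp n^{2/(4r+D+\gamma)}$. Then $\alpha\asymp c_1q^{-r}$, $M\asymp q^\gamma$ and
$n^2\alpha^4/(NM)\le Cc_1^4$. In both cases
\[
 \alpha^2\asymp c_1^2\,n^{-2r/(2r+\mu_0)},
\]
and the condition in (c) gives $n_t\alpha^2/M\le Cc_1^2$.

Fix $c_1$ so small that the squared Hellinger distance in Step 4 is at most $1/4$, with the target sample included in case
(c). Give the free signs the uniform prior. Every estimator of a free sign then errs with probability at least $1/4$. For
$\widehat h=h_{\widehat\omega}$, the right side of \eqref{eq:ham} therefore has mean at least $1/6$. Part (a) follows from
\eqref{eq:def}.

By \eqref{eq:ondesign}, the first coordinate of $X_t$ has conditional mean $(4/\pi^2)c_2\alpha\Omega$. As in
\citet[Lemma C.6]{HH2026}, we bound $W_2^2$ below by the squared difference of means. In (b), the mean of the fitted generator
is a function of $(V,\Omega',Z_{t,c})$, where $\omega'=\widehat\omega$. Its loss is thus at least
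$c\alpha^2\E(\Omega-\overline\Omega)^2$, and (b) follows in the same way as (a).

In (c), fix a context in a free block. The sign of the first coordinate of the generator's mean at this context is an estimator
of the block sign. With probability at least $1/4$ it is wrong, and the loss at this context is then at least $c\alpha^2$.
Averaging over contexts proves (c).

\step{Step 6: Part (d).}
Fix $\omega$ and take $q\asymp n^{1/(2r+D)}$, so that $\alpha\asymp c_1q^{-r}$. By \eqref{eq:signs}, changing one $\theta_\iota$
gives a squared Hellinger distance of at most $2n\alpha^2/N\le Cc_1^2$. For small $c_1$, every estimator of $\theta$ therefore
makes at least $N/4$ errors on average under the uniform prior.

All the norms $\|\cdot\|_s$ in this family are equivalent to the one in which the state is uniform and independent of $(Z,T)$. By
Lemma~\ref{lem:path}(ii), two velocities whose sign vectors differ in $L$ places are at squared distance at least $c\alpha^2L/N$ in
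that norm. Estimate $\theta$ by the velocity nearest to $\widehat F$. The triangle inequality then gives
$\max_\theta\E\|\widehat F-v_s^0\|_s^2\ge c\alpha^2$. \qed

\section{Proof of Theorem~\ref{thm:ls}}\label{app:ls}
\textbf{Step 1: The experiment.}
Write $N=N_s$. Then
\begin{equation}\label{eq:Nn}
 N/n\asymp\rho_{r,D_s}(n)/\ell_n^3\asymp N^{-2r/D_s}/\ell_n^3 .
\end{equation}
Let $d'$ be the largest integer in $[1,d]$ with $r(d'+1)<D_s$. It exists because $D_s>2r$. Either $d'=d$ or $r(d'+2)\ge D_s$. Since
$D_s=d+k+1$, in both cases
\begin{equation}\label{eq:dprime}
 r(d'+1)<D_s\le r(d'+k+1).
\end{equation}
Use the path \eqref{eq:path} in the first $d'$ state coordinates. Set the other coordinates of $G$, $X$ and $S_\tau$ to zero.

Let the first $k$ coordinates of $Z$ be uniform on $[-1,1]^k$. Let the last be an independent uniform sign $\Omega$, and let the
others vanish. For a small fixed $c_0$, the maps $h_0(z)=c_0z_pe_1$ and $h_1(z)=c_0(z_1,\dots,z_k)$ belong to $\cB$. Given $Z$, let
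the first $d'$ coordinates of $X$ have density
\[
 1+\alpha\,\Omega\sin(\pi x_1/2),\qquad \alpha^2=c_3N/n .
\]
By Lemma~\ref{lem:path}, the assumptions hold with $\zeta=0$ for large $n$. The lemma also gives $\|v_s^0\|_\infty\le C\alpha$ and
$\cD_s(h_1)\asymp\alpha^2$.

Write $F_i=F_{v,h}(S_{i,T_i},Z_i,T_i)$ and $U_i=U_{i,T_i}$. Up to a tolerance of $1/n$, joint least squares maximizes
\[
 \Gamma(h)=\sup_{v\in\cV_{s,N}}\sum_i\{2\langle F_i,U_i\rangle-\|F_i\|^2\}.
\]

\step{Step 2: The uninformative encoder gains order $N$.}
Given $h_1(Z)$, the response is uniform. Hence the active head inputs $y_i=(S_{i,T_i},h_1(Z_i),T_i)$ are uniform on a box of dimension
$d'+k+1$, and $\E(U_i\mid y_i)=0$. When $T_i>3/4$, the first coordinate $U_{i,1}$ has absolute value $8$.

In the part of the box where $\tau>3/4$, place $N'$ supremum-norm pyramids $\psi_\nu$ with disjoint supports, height one and radius of
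order $N^{-1/(d'+k+1)}$. Take $N'$ to be a small fixed multiple of $N$, rounded down. Put
\[
 \Sigma_\nu=\sum_i\psi_\nu(y_i)U_{i,1},\qquad \Sigma=\sum_\nu|\Sigma_\nu| .
\]
Then $\E\Sigma_\nu^2\asymp n/N$ and $\E\Sigma_\nu^4\le C(n/N)^2$. H\"older's inequality gives $\E\Sigma\ge c\sqrt{nN}$. Changing one
observation changes $\Sigma$ by at most $16$, so its variance is $O(n)$ by the Efron--Stein inequality. Thus $\Sigma\ge c_4\sqrt{nN}$ with
probability tending to one, where $c_4$ does not depend on $c_3$.

Take $t=c_4\sqrt{N/n}$ and $v=t\sum_\nu\sign(\Sigma_\nu)\psi_\nu e_1$. Each pyramid is a ReLU network of bounded size with parameters of
size $O(N)$. By \eqref{eq:Nn} and \eqref{eq:dprime}, the Lipschitz constant of $v$ is $O(\ell_n^{-3/2})$. Hence $v\in\cV_{s,N}$ for large
$n$. With probability tending to one,
\[
 \Gamma(h_1)\ge2t\Sigma-nt^2\ge c_4^2N .
\]

\step{Step 3: The sufficient encoder gains less.}
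Let $f_i$ be the true velocity at observation $i$, and put $\xi_i=U_i-f_i$. Since
$2\langle F_i,f_i\rangle\le\frac12\|F_i\|^2+2\|f_i\|^2$,
\[
 \Gamma(h_0)\le Cc_3N+\Gamma',\qquad
 \Gamma'=\sup_{v\in\cV_{s,N}}\sum_i\{2\langle F_i,\xi_i\rangle-\tfrac12\|F_i\|^2\}\ge0 .
\]
We cover the fields $F_{v,h_0}$ in two ways. By \citet[Lemma B.4]{HH2026}, they have a supremum-norm $n^{-2}$-cover of log-cardinality at
most $CN\ell_n^3$, with centers in the class. Next, $h_0(Z)$ takes only two values. On the support of the data, each field is therefore a
pair of bounded functions of $d'+1$ variables with a fixed Lipschitz constant. Such pairs have a $\delta$-cover of log-cardinality at most
$C\delta^{-(d'+1)}$.

Replace a field by a center $F$ of the first cover, at a cost of $O(1)$. Assign to $F$ a center $F'$ of the second cover within distance
$\delta$. Since $\|F_i\|^2\ge\frac12\|F_i'\|^2-\delta^2$,
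\[
 \Gamma'\le\max_{F'}\sum_i\{2\langle F_i',\xi_i\rangle-\tfrac14\|F_i'\|^2\}
 +2\max_F\sum_i\langle F_i-F_i',\xi_i\rangle+n\delta^2+C .
\]
Given the design, the $\xi_i$ are independent, centered and bounded. Hoeffding's lemma and \eqref{eq:max} give
\[
 \E\Gamma'\le C\Big\{\delta^{-(d'+1)}+\delta\sqrt{nN\ell_n^3}+n\delta^2+1\Big\}.
\]
Take $\delta=\ell_n^{-2}\sqrt{N/n}$. By \eqref{eq:Nn} and the strict inequality in \eqref{eq:dprime}, the right side is $o(N)$. Markov's
inequality now shows that, for a small fixed $c_3$, we have $\Gamma(h_0)\le c_4^2N/2$ with probability tending to one.

Combining Steps 2 and 3 gives $\PP(\widehat h_{\rm LS}=h_1)\to1$. Therefore $\E\cD_s(\widehat h_{\rm LS})\ge cN/n$ for large $n$, and
\eqref{eq:Nn} completes the proof. \qed

\end{document}
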